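# On Learning DNF with Respect to the Uniform Distribution from a Single Biased Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty and Feldman proved that DNF expressions can be learned with respect to the uniform distribution without membership queries. Their learner asks statistical queries with respect to polynomially many biased product distributions of its own choice. We show that one distribution suffices and that the learner need not choose it. If the bias of every attribute is drawn once from a small interval, then with high probability random examples from the resulting product distribution yield, in polynomial time, a hypothesis that is accurate with respect to the *uniform* distribution. The two distributions are almost mutually singular, and the known smoothed-analysis algorithms guarantee accuracy only with respect to the biased one. Our main tool is a procedure that transfers any sufficiently accurate hypothesis for a DNF expression from a randomly perturbed distribution to the unperturbed one. When the perturbation is known, the result extends to every given distribution, product or not, whose successive conditional probabilities are bounded away from 0 and 1.

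We also prove two negative results. For biases of magnitude $\gamma$ our polynomial has degree $O(\log(1/\gamma))$, and this is optimal for statistical queries even with arbitrarily many distributions. Moreover, for a certain constant bias, the three-valued biases of Bshouty and Feldman require polynomially many distributions.

## 1. Introduction and Overview

Jackson [Ja97] showed that DNF expressions are learnable in polynomial time with respect to the uniform distribution $U$ using membership queries. No such algorithm is known for uniform random examples, so it is natural to ask how much control over the examples is really needed. Bshouty and Feldman [BF02] measured this control by the set of distributions with respect to which the learner may ask statistical queries. In their model SQ–$\mathcal D_\rho$ this set consists of the product distributions in which each attribute is 1 with probability $\rho$, $1/2$ or $1-\rho$. Their main theorem [BF02, Theorem 21] states that DNF is learnable with respect to $U$ in this model for every constant $0<\rho<1/2$. The algorithm resets the biases from query to query, and it also queries $U$ itself.

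We reduce the number of distributions to one. Let $U_\mu$ be the product distribution on $\{-1,1\}^n$ with means $\mu_1,\dots,\mu_n$. Fix an $s$-term DNF expression $f$, and then draw $\mu$ uniformly from $[-\gamma,\gamma]^n$, where $\gamma\le 1/8$. Our algorithm asks statistical queries with respect to $U_\mu$ only. With probability $1-\delta$ it returns a hypothesis whose error with respect to $U$ is at most $\epsilon$. Its running time is

$$\mathrm{poly}(n)\cdot\left(\frac{s}{\epsilon\delta}\right)^{O(\log(1/\gamma))},$$

which is polynomial for constant $\gamma$ (Theorem 11). This implies the theorem of Bshouty and Feldman (Remark 12). The algorithm can also be run on noisy random examples with $\mu$ hidden, so the learner needs no control at all (Theorem 13).

The obstacle is that $U_\mu$ and $U$ have almost no mass in common. Indeed, $\sum_x\sqrt{U(x)U_\mu(x)}\le\exp(-\sum_i\mu_i^2/8)$, which is typically $e^{-\Omega(\gamma^2n)}$. A hypothesis can therefore be almost perfect with respect to $U_\mu$ and almost always wrong with respect to $U$.

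We show how to correct any hypothesis $h_0$ that is accurate with respect to $U_\mu$. Given a uniform point $x$, keep each attribute with probability $1/2$ and redraw the others with the *doubled* means $2\mu_i$. The new point is distributed exactly according to $U_\mu$, so $h_0$ can be trusted on it. We declare $x$ positive if, for one of polynomially many choices of the kept attributes, $h_0$ accepts all of many redrawn points. If $x$ satisfies a short term of $f$, some choice is likely to keep that term, and $x$ is accepted. For the other direction, note that the kept attributes are independent of $\mu$. Reverse hypercontractivity then shows that if a noticeable fraction of their uniform completions is negative, so is a noticeable fraction of their biased completions.

This argument does not need independent attributes. We prove Theorem 11 for every given distribution that generates the attributes in order, with conditional probabilities bounded away from 0 and 1. The learner sees labels only under one random perturbation of that distribution and is evaluated on the distribution itself.

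Our improvement is in the access to the target and in the range of distributions. We do not improve the exponents of [BF02], and our dependence on $1/\delta$ is polynomial rather than logarithmic.

### 1.1 Relation to Other Works

The closest later result is due to Kalai, Samorodnitsky and Teng [KST09], building on Kalai and Teng [KT08]; it was simplified by Feldman [Fe12]. They learn DNF from one randomly perturbed product distribution, with error measured on that same perturbed distribution. This gives no guarantee with respect to $U$ and does not imply the theorem of [BF02]. We use the same kind of data and remove the perturbation from the guarantee.

Our first stage follows these works. The search and its anti-concentration argument in Section 3.2 come from [KT08; KST09]. The bound on the error in terms of coefficients and the iterative fitting in Section 3.3 are adapted from [KST09; Fe12]. We give full proofs because we apply these ideas to non-product distributions. The main new ingredient is the transfer in Section 3.4. Its analytic tool is Borell's inequality [Bo82; MOR+06]. Related ideas appear in the use of mild random restrictions to compress DNF [LWZ20] and in the recovery of low-sensitivity functions from a Hamming ball [GNS+16].

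Bshouty, Mossel, O'Donnell and Servedio [BMOS05] learn DNF with respect to $U$ from random walks, and even from correlated pairs of examples. Such a pair amounts to two draws from a biased product distribution that is chosen anew for every pair. Our examples are independent draws from one product distribution.

Learning juntas from several biased distributions was studied by Arpe and Mossel [AM10]. For a function of $k$ attributes, a change of bounded biases costs only a factor of $2^{O(k)}$ once those attributes are found. A DNF expression may depend on all $n$ attributes. Medvedev et al. [MAC+26] give a general framework for helpful training distributions and relate it to membership queries. There the training distribution may be arbitrary, for instance concentrated on a list of query points.

For non-product distributions, Heidari and Khardon [HK25] learn DNF using membership queries with respect to difference-bounded tree Bayesian networks. Our functions $\psi_S$ resemble their basis. They show that in that basis a single literal can have exponential spectral norm for more general networks. We avoid this difficulty by using two parameters per attribute. A perturbation with two parameters per attribute was proposed in [KT08]; ours is centered and acts while the point is being generated.

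### 1.2 Organization

Section 2 gives the definitions and two known theorems. Section 3 proves the main theorem. Section 4 treats hidden biases and noise, and Section 5 contains the negative results.

## 2. Definitions and Notation

### 2.1 General Notation

The input space is $X=\{-1,1\}^n$. Concepts and terms take values in $\{0,1\}$. We write $\mathrm{err}_D(h)=\Pr_{x\sim D}[h(x)\ne f(x)]$, where $f$ is the target. The learner is given a bound $s\geq 1$ on the number of terms of $f$. Accuracy and confidence parameters lie in $(0,1/2)$. As usual, we treat arithmetic operations and draws of uniform real numbers as single steps.

For a distribution $D$ of full support let

$$m_i(x)=\mathbf E_D[x_i\mid x_1,\dots,x_{i-1}].$$

We call $D$ *$c$-bounded* if $|m_i(x)|\le 1-c$ for all $i$ and $x$. These are the Santha–Vazirani sources. They include all Bayesian networks whose conditional probabilities lie in $[c/2,1-c/2]$. The uniform distribution is 1-bounded. The learner is given a procedure that evaluates the $m_i$, and a call to it counts as one step. Throughout, $c\in(0,1]$ is a constant on which the $O(\cdot)$ notation may depend.

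### 2.2 Learning Models

The statistical query oracle $\mathrm{STAT}(f,D')$ [Kea98] receives a function $\phi:X\times\{0,1\}\to[-1,1]$ and a tolerance $\tau$. It returns an arbitrary number within $\tau$ of $\mathbf E_{D'}[\phi(x,f(x))]$. Real-valued queries reduce to Boolean ones [BF02, Lemma 5]. In SQ–$\mathcal D_\rho$ the learner has this oracle for every member of

$$\mathcal D_\rho=\{U_\mu : \mu\in\{0,\pm(1-2\rho)\}^n\}.$$

Our learner has it for one distribution, of the following form.

**Definition 1** *Let $I=\{1,\dots,n\}\times\{0,1\}$. For a $c$-bounded $D$ and $\theta\in\mathbb R^I$ define*

$$m_i^\theta(x)=m_i(x)+\theta_{i,0}+\theta_{i,1}m_i(x),\qquad D_\theta(x)=\prod_{i=1}^n\frac{1+x_im_i^\theta(x)}2. \tag{1}$$

Whenever all the $m_i^\theta$ take values in $[-1,1]$, $D_\theta$ is the distribution with these conditional means. This is the case for $\|\theta\|_\infty\le c/2$, since

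$$|m_i^\theta(x)|\le 1-c+2\|\theta\|_\infty. \tag{2}$$

Clearly $D_0=D$. If $D=U$, the parameters $\theta_{i,1}$ have no effect and $D_\theta=U_\mu$ with $\mu_i=\theta_{i,0}$. The target is always fixed before $\theta$ is drawn.

### 2.3 The Fourier Transform

Every function $\varphi:\{-1,1\}^N\to\mathbb R$ has a unique multilinear extension to $\mathbb R^N$. The coefficients of this polynomial are the Fourier coefficients of $\varphi$. By Parseval's identity their squares sum to $\mathbf E[\varphi^2]$. We use the following two results.

**Theorem 2 (The `KM` algorithm [GL89; KM93]; see [Fe12, Section 2])** *Given oracle access to $\varphi:\{-1,1\}^N\to[-1,1]$, one can compute in time $\mathrm{poly}(N,1/\lambda,\log(1/\delta))$ a vector with $O(1/\lambda^2)$ non-zero entries which, with probability at least $1-\delta$, approximates every Fourier coefficient of $\varphi$ within $\lambda$.*

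**Theorem 3 (Reverse hypercontractivity [Bo82]; see [MOR+06])** *Let $\varphi:\{-1,1\}^N\to(0,\infty)$ have multilinear extension $\Phi$. Let $q<p<1$ be non-zero and let $0\le r\le\sqrt{(1-p)/(1-q)}$. Then for uniform $y\in\{-1,1\}^N$,*

$$\mathbf E[\Phi(ry)^q]^{1/q}\ge\mathbf E[\varphi(y)^p]^{1/p}.$$

We apply `KM` only to functions that the learner has built itself, so it needs no access to the target.

## 3. Learning by Statistical Queries to One Distribution

We first learn the target to high accuracy with respect to $D_\theta$ (Sections 3.1–3.3). We then transfer the hypothesis to $D$ (Section 3.4) and combine the two stages (Section 3.5).

### 3.1 Coefficients with Respect to a Perturbed Distribution

For $g:X\to[0,1]$ let $P_g(\theta)=\sum_x g(x)D_\theta(x)$. The $i$-th factor in (1) is affine in $(\theta_{i,0},\theta_{i,1})$ and involves no other parameter, so $P_g$ is multilinear. For $S\subseteq I$ define

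$$\hat g_\theta(S)=\partial_SP_g(\theta),$$

where $\partial_S$ differentiates once in every parameter in $S$.

Call $S$ *admissible* if it contains at most one of $(i,0)$ and $(i,1)$ for every $i$. For other sets $\hat g_\theta(S)=0$, and we put $\psi_S=0$. For admissible $S$, with the convention $0^0=1$, put

$$\psi_S(x)=\prod_{(i,j)\in S}\frac{x_i\,m_i(x)^j}{1+x_im_i^\theta(x)}.$$

A *$(\lambda,d)$-estimate of $g$* is a vector $v$ such that $|v(S)-\hat g_\theta(S)|\le\lambda$ for all $|S|\le d$. It is stored as the list of its non-zero entries. For a degree bound $d$ we always write $\Lambda=(4/c)^d$.

**Lemma 4** *Let $\|\theta\|_\infty\le c/8$ and $g:X\to[0,1]$.*

1. *If $|S|\le d$, then $\hat g_\theta(S)=\mathbf E_{D_\theta}[g\psi_S]$ and $|\psi_S|\le\Lambda$.*
2. $\sum_{|S|\le d}\hat g_\theta(S)^2\le\Lambda^2$.
3. *Given $\theta$ and oracle access to $g$, a $(\lambda,d)$-estimate of $g$ can be found with probability at least $1-\delta$ in time $\mathrm{poly}(n,\Lambda,1/\lambda,\log(1/\delta))$.*

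**Proof:** Differentiating (1) gives $\partial_SD_\theta(x)=D_\theta(x)\psi_S(x)$. By (2), every denominator in $\psi_S$ is at least $3c/4$. This proves the first claim.

For $b\in\{-1,1\}^I$ we have $\|\theta+cb/4\|_\infty\le c/2$. Hence

$$P_g(\theta+cb/4)=\sum_S(c/4)^{|S|}\,\hat g_\theta(S)\prod_{e\in S}b_e \tag{3}$$

lies in $[0,1]$, and Parseval's identity gives the second claim.

For the third claim, sample from $D_{\theta+cb/4}$ one attribute at a time, using $\lceil\log_2(2n\Lambda/\lambda)\rceil$ fair bits per attribute. Let $x(b,\omega)$ be the point produced from the bits $\omega$. For every $b$ its distribution is within $\lambda/(2\Lambda)$ of $D_{\theta+cb/4}$ in total variation. By (3), the Fourier coefficient of $(b,\omega)\mapsto g(x(b,\omega))$ at a set $S\subseteq I$ is within $\lambda/(2\Lambda)$ of $(c/4)^{|S|}\hat g_\theta(S)$. Run `KM` on this function with accuracy $\lambda/(2\Lambda)$. Retain the entries with $S\subseteq I$ and $|S|\le d$, and multiply each by $(4/c)^{|S|}\le\Lambda$. □

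### 3.2 An Analogue to the Bounded Sieve

The third claim of Lemma 4 cannot be applied to the target, which we cannot evaluate. Following [KT08; KST09], we instead grow sets one element at a time. This works because, for random $\theta$, all subsets of a set with a large coefficient have noticeable coefficients.

**Theorem 5** *Let $0<\gamma\le c/8$ and $0<\lambda\le1$, let $\theta$ be uniform in $[-\gamma,\gamma]^I$, and put*

$$\lambda'=\lambda^5\delta^2(\gamma/16)^d/\Lambda^4.$$

*There is an algorithm `Sieve` which, given $\theta$ and $\mathrm{STAT}(f,D_\theta)$, returns a $(\lambda,d)$-estimate of $f$ with probability at least $1-\delta$ over $\theta$. It runs in time $\mathrm{poly}(n,\Lambda/\lambda')$ and uses tolerance $\lambda'/(4\Lambda)$.*

**Proof:** To *test* a set $S$, ask the query $f\psi_S/\Lambda$ and multiply the answer by $\Lambda$. The result $v(S)$ is within $\lambda'/4$ of $\hat f_\theta(S)$. *Keep* $S$ if $|v(S)|\ge3\lambda'/4$.

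The algorithm begins by testing the empty set. Whenever it keeps a set of size less than $d$, it tests all the untested one-element extensions of that set. It returns $v$ on the kept sets and zero elsewhere. Every kept set has $|\hat f_\theta(S)|\ge\lambda'/2$, so by Lemma 4 there are at most $1+8n\Lambda^2/\lambda'^2$ tests.

Call a pair $S\subseteq T$ with $|T|\le d$ *bad* if $|\hat f_\theta(T)|\ge\lambda$ and $|\hat f_\theta(S)|<\lambda'$. If there is no bad pair, every $T$ with $|T|\le d$ and $|\hat f_\theta(T)|\ge\lambda$ is kept, and the output is correct. It remains to bound the probability of a bad pair.

Let $p$ be a multilinear polynomial in $k$ independent variables, each uniform in $[-\gamma,\gamma]$. Suppose that the product of all $k$ variables has coefficient $a\ne0$. We claim that

$$\mathbf E\big[|p|^{-1/2}\big]\le(2/\sqrt\gamma)^k|a|^{-1/2}. \tag{4}$$

This is clear for $k=0$. Otherwise write $p=up_1+p_0$, where $u$ is the last variable. The integral of $|u|^{-1/2}$ over any interval of length $2\gamma$ is at most $4\sqrt\gamma$. Thus $\mathbf E_u[|p|^{-1/2}]\le(2/\sqrt\gamma)|p_1|^{-1/2}$, and (4) follows by induction.

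Fix $S\subseteq T$ and condition on the parameters outside $T\setminus S$. This determines $\hat f_\theta(T)$, which does not depend on the parameters in $T$. Now $\hat f_\theta(S)$ is a multilinear polynomial in the remaining parameters, and their product has coefficient $\hat f_\theta(T)$. By (4) and Markov's inequality,

$$\Pr[(S,T)\text{ is bad}]\le(2/\sqrt\gamma)^d\sqrt{\lambda'/\lambda}\;\Pr\big[|\hat f_\theta(T)|\ge\lambda\big].$$

Every $T$ has at most $2^d$ subsets, and $\sum_{|T|\le d}\Pr[|\hat f_\theta(T)|\ge\lambda]\le\Lambda^2/\lambda^2$ by Lemma 4. The probability of a bad pair is therefore at most

$$(4/\sqrt\gamma)^d\sqrt{\lambda'/\lambda}\cdot\Lambda^2/\lambda^2=\delta.\qquad\square$$

### 3.3 Learning DNF with Respect to the Perturbed Distribution

We next show that the low-degree coefficients approximately determine a DNF expression. For product distributions this appears in [KST09; Fe12]. In our setting the two parameters of an attribute let us force its value, whatever the preceding attributes are.

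**Lemma 6** *Let $f$ be a DNF expression with at most $s$ terms, let $g:X\to[0,1]$, and let $\|\theta\|_\infty\le c/8$. If $|\hat f_\theta(S)-\hat g_\theta(S)|\le\xi$ for all $|S|\le d$, then*

$$\mathbf E_{D_\theta}|f-g|\le3s4^d\xi+2se^{-cd/4}.$$

**Proof:** We have $|f-g|=(g-f)+2f(1-g)$. The assumption for $S=\emptyset$ gives

$$\mathbf E_{D_\theta}|f-g|\le\xi+2\sum_t\mathbf E_{D_\theta}[t\,(1-g)], \tag{5}$$

where $t$ ranges over the terms of $f$. By (2), each literal holds with probability at most $1-3c/8$ given the preceding attributes. A term with more than $d$ literals thus contributes at most $e^{-cd/4}$ to the sum.

Now let $t$ require $x_i=\sigma_i$ for $i\in V$, where $|V|\le d$. Obtain $\theta'$ from $\theta$ by setting $\theta'_{i,0}=\sigma_i$ and $\theta'_{i,1}=-1$ for $i\in V$. Then $m_i^{\theta'}\equiv\sigma_i$ for $i\in V$. Hence $D_{\theta'}$ is a distribution supported on the points that satisfy $t$. At those points $f(x)=1$. Also $D_{\theta'}(x)\ge D_\theta(x)$ there, because the factors of (1) indexed by $V$ have been replaced by 1. Therefore

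$$\mathbf E_{D_\theta}[t\,(1-g)]\le P_f(\theta')-P_g(\theta')=\sum_S\big(\hat f_\theta(S)-\hat g_\theta(S)\big)\prod_{e\in S}(\theta'_e-\theta_e).$$

Only admissible subsets of $V\times\{0,1\}$ contribute, and they have size at most $d$. Since $|\theta'_e-\theta_e|\le9/8$, the sum is at most $(1+9/4)^d\xi\le4^d\xi$. Substituting into (5) completes the proof. □

We now fit a hypothesis to the estimated coefficients by the method of [Fe12].

**Theorem 7** *Let $f$ have at most $s$ terms, let $0<\gamma\le c/8$, and let $\theta$ be uniform in $[-\gamma,\gamma]^I$. There is an algorithm `Fit` which, given $\eta$, $\delta$, $\theta$ and $\mathrm{STAT}(f,D_\theta)$, returns with probability at least $1-\delta$ a Boolean function $h_0$ with $\mathrm{err}_{D_\theta}(h_0)\le\eta$. Its running time and the time to evaluate $h_0$ are $\mathrm{poly}(n,1/\delta)(s/\eta)^{O(\log(1/\gamma))}$. Its tolerance is at least $\delta^2(\eta/s)^{O(\log(1/\gamma))}$.*

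**Proof:** Put

$$d=\lceil(4/c)\ln(8s/\eta)\rceil,\qquad\lambda=\frac{\eta}{60s4^d},\qquad M=\lfloor\Lambda^2/\lambda^2\rfloor+1.$$

Run `Sieve` with confidence parameter $\delta/2$ to get a $(\lambda,d)$-estimate $v$ of $f$. Start with $g\equiv0$ and perform the following round at most $M$ times.

Compute a $(\lambda,d)$-estimate $u$ of $g$ by Lemma 4, with confidence parameter $\delta/(2M)$. If $|v(S)-u(S)|\le3\lambda$ for all $S$, stop. Otherwise pick a violating $S$ and let $\sigma$ be the sign of $v(S)-u(S)$. Replace $g$ by $g+\sigma\lambda\Lambda^{-2}\psi_S$, truncated pointwise to $[0,1]$.

With probability at least $1-\delta$ all the estimates are correct. In that case every update has $\sigma\mathbf E_{D_\theta}[(f-g)\psi_S]>\lambda$. Truncation does not increase $|f-g|$, so the update decreases $\mathbf E_{D_\theta}[(f-g)^2]$ by at least

$$2\lambda^2\Lambda^{-2}-\lambda^2\Lambda^{-4}\,\mathbf E_{D_\theta}[\psi_S^2]\ge\lambda^2/\Lambda^2.$$

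This expectation is initially at most 1, so the stopping condition is reached within $M$ rounds. At that point Lemma 6 applies with $\xi=5\lambda$. Let $h_0(x)=1$ exactly when $g(x)\ge1/2$. Then

$$\mathrm{err}_{D_\theta}(h_0)\le2\,\mathbf E_{D_\theta}|f-g|\le30s4^d\lambda+4se^{-cd/4}\le\eta.$$

The function $g$ is evaluated by replaying its updates. Since $d=O(\log(s/\eta))$, the quantities $\Lambda$, $1/\lambda$ and $M$ are polynomial in $s/\eta$, and $(16/\gamma)^d=(s/\eta)^{O(\log(1/\gamma))}$. The complexity bounds follow. □

### 3.4 Transferring a Hypothesis to the Unperturbed Distribution

This section contains the main step. We begin with a consequence of Theorem 3. It says that an event with noticeable probability before the perturbation is unlikely to be missed by many samples taken after it.

**Lemma 8** *Let $G$ be a multilinear polynomial with values in $[0,1]$ on $[-c/4,c/4]^I$. Let $\theta$ have independent coordinates of mean zero with values in $[-c/8,c/8]$. Then for every $B\ge1$,*

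$$G(0)\cdot\mathbf E_\theta\big[(1-G(\theta))^B\big]\le B^{-1/2}.$$

**Proof:** Replacing $G$ by $(1-\beta)G+\beta$ and letting $\beta\to0$, we may assume that $G$ is positive on $[-c/4,c/4]^I$. Write $a=G(0)$.

Given $\theta$, draw independent signs $y_e$ with means $8\theta_e/c$. Unconditionally $y$ is uniform, and by multilinearity $G(\theta)=\mathbf E[G(cy/8)\mid\theta]$. Let $\varphi(y)=G(cy/4)$. We apply Jensen's inequality, then Theorem 3 with $p=r=1/2$ and $q=-1$, and finally $\sqrt\varphi\ge\varphi$:

$$\mathbf E_\theta\frac1{G(\theta)}\le\mathbf E_y\frac1{G(cy/8)}\le\big(\mathbf E\sqrt\varphi\big)^{-2}\le(\mathbf E\varphi)^{-2}=a^{-2}.$$

For $0<u\le1$ we have $(1-u)^B\le\min\{1,1/(Bu)\}$. The quantity in the statement is thus at most $\min\{a,1/(aB)\}\le B^{-1/2}$. □

Next we write $D$ and $D_\theta$ as mixtures with the *same* weights. Put $\kappa=c/2$. A *restriction* is a pair $R=(J,y)$ with $J\subseteq\{1,\dots,n\}$ and $y\in\{-1,1\}^J$. Let $\pi$ be the distribution on restrictions given by

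$$\pi(R)=(\kappa/2)^{|J|}(1-\kappa)^{n-|J|}.$$

Let $Q^R_\theta$ generate the attributes of a point $z$ in order. For $i\in J$ it sets $z_i=y_i$. For $i\notin J$ it draws $z_i$ with conditional mean $m_i^\theta(z)/(1-\kappa)$. By (2) this is a distribution whenever $\|\theta\|_\infty\le c/4$. Each probability $Q_\theta^R(z)$ is multilinear in $\theta$.

To *draw a restriction from a point $x$*, put each $i$ into $J$ independently with probability

$$\frac{\kappa}{1+x_im_i(x)}\in[c/4,\,1/2], \tag{6}$$

and set $y=x_J$. This operation does not involve $\theta$.

**Lemma 9** *Let $\|\theta\|_\infty\le c/4$.*

1. $\sum_R\pi(R)Q_\theta^R=D_\theta$.
2. *If $x\sim D$ and $R$ is drawn from $x$, then $R\sim\pi$, and the distribution of $x$ given $R$ is $Q_0^R$.*

**Proof:** If $y\ne x_J$ then $Q_\theta^R(x)=0$. If $y=x_J$ then

$$\pi(R)\,Q_\theta^R(x)=\prod_{i\in J}\frac\kappa2\;\prod_{i\notin J}\frac{1-\kappa+x_im_i^\theta(x)}2. \tag{7}$$

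Summing (7) over $J$ gives $D_\theta(x)$, which is the first claim. In the second experiment, a pair $(R,x)$ with $y=x_J$ has probability

$$D(x)\prod_{i\in J}\frac\kappa{1+x_im_i(x)}\;\prod_{i\notin J}\frac{1-\kappa+x_im_i(x)}{1+x_im_i(x)}.$$

This equals (7) at $\theta=0$. □

The procedure `Transfer` is given in Figure 1. It uses the parameters

$$\zeta=\frac{\epsilon\delta}4,\quad w=\Big\lceil\frac2c\ln\frac s\zeta\Big\rceil,\quad A=\Big\lceil(4/c)^w\ln\frac1\zeta\Big\rceil,\quad B=\big\lceil(A/\zeta)^2\big\rceil,\quad\eta=\frac\zeta{AB}. \tag{8}$$

The numbers $A$, $B$ and $1/\eta$ are polynomial in $s/(\epsilon\delta)$ and do not depend on $n$.

> **Input:** $\theta$; a Boolean function $h_0$; $s$, $\epsilon$, $\delta$
>
> **Output:** A Boolean function $h$
>
> Draw and store $nA(B+1)$ independent uniform numbers in $[0,1]$. Return the function $h$ that is computed on a point $x$ as follows, with each random choice made by its own stored number.
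>
> 1. For $a=1,\dots,A$, draw a restriction $R_a$ from $x$.
> 2. For $a=1,\dots,A$ and $b=1,\dots,B$, draw a point $z^{a,b}$ from $Q_\theta^{R_a}$.
> 3. Output $\bigvee_{a=1}^A\bigwedge_{b=1}^Bh_0(z^{a,b})$.

Figure 1: Procedure `Transfer`

**Theorem 10** *Fix a $c$-bounded $D$ and a DNF expression $f$ with at most $s$ terms. Let $\theta$ have independent coordinates of mean zero with values in $[-c/8,c/8]$. Let $h_0$ be a Boolean function chosen in any way, possibly at random and depending on $f$ and $\theta$. Let $h$ be the output of `Transfer`, run with fresh randomness. Then, for $\eta$ as in (8),*

$$\Pr\big[\mathrm{err}_{D_\theta}(h_0)\le\eta\ \text{ and }\ \mathrm{err}_D(h)>\epsilon\big]\le\delta.$$

**Proof:** Draw $x\sim D$ independently of $\theta$, $h_0$ and the stored numbers. We compare $h(x)$ with the ideal answer

$$H=\bigvee_{a=1}^A\bigwedge_{b=1}^Bf(z^{a,b}).$$

Unless stated otherwise, probabilities are over all of these random choices, including $\theta$.

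*Positive points.* The probability that $x$ satisfies a term with more than $w$ literals is at most $s(1-c/2)^w\le\zeta$. Suppose that $x$ satisfies a term with at most $w$ literals. By (6), each $R_a$ fixes all the attributes of that term with probability at least $(c/4)^w$, independently for different $a$. When this happens, all of $z^{a,1},\dots,z^{a,B}$ satisfy the term, and $H=1$. Hence

$$\Pr[f(x)=1,\ H=0]\le\zeta+\exp\big(-A(c/4)^w\big)\le2\zeta. \tag{9}$$

*Negative points.* Fix $a$ and condition on $R_a=R$. The pair $(x,R_a)$ is independent of $\theta$. So $\theta$ retains its original distribution and remains independent of $x$, while $x\sim Q_0^R$ by Lemma 9. Given $x$ and $\theta$, the points $z^{a,1},\dots,z^{a,B}$ are independent draws from $Q^R_\theta$. The polynomial

$$G_R(\theta)=\sum_z(1-f(z))\,Q_\theta^R(z)$$

satisfies the assumptions of Lemma 8. Therefore

$$\Pr\Big[f(x)=0,\ \bigwedge_bf(z^{a,b})=1\ \Big|\ R_a=R\Big]=G_R(0)\,\mathbf E_\theta\big[(1-G_R(\theta))^B\big]\le B^{-1/2}.$$

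Averaging over $R$ and summing over $a$ gives

$$\Pr[f(x)=0,\ H=1]\le AB^{-1/2}\le\zeta. \tag{10}$$

*Replacing $f$ by $h_0$.* Let $\mathcal E$ be the event $\mathrm{err}_{D_\theta}(h_0)\le\eta$, and condition on a pair $(\theta,h_0)$ in $\mathcal E$. By Lemma 9 each $R_a$ has distribution $\pi$, and so each $z^{a,b}$ has distribution $D_\theta$. The probability that $h_0$ and $f$ differ on at least one of these $AB$ points is at most $AB\eta=\zeta$. Thus

$$\Pr[\mathcal E,\ h(x)\ne H]\le\zeta. \tag{11}$$

Adding (9), (10) and (11) yields $\mathbf E[\mathbf 1_{\mathcal E}\cdot\mathrm{err}_D(h)]\le4\zeta=\epsilon\delta$. Markov's inequality completes the proof. □

The theorem allows $\theta_{i,1}=0$ and assumes nothing about the form of $h_0$. For perturbations of magnitude at most $c/8$ it therefore also applies to the hypotheses produced in [KST09; Fe12].

### 3.5 Learning DNF

We can now prove the main theorem.

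**Theorem 11** *For every constant $c\in(0,1]$ there is a randomized algorithm with the following property. Let $D$ be a given $c$-bounded distribution, let $f$ be a DNF expression with at most $s$ terms, and let $0<\gamma\le c/8$. Draw $\theta$ uniformly from $[-\gamma,\gamma]^I$. Given $s,\epsilon,\delta,\gamma,\theta$ and the single oracle $\mathrm{STAT}(f,D_\theta)$, the algorithm returns a hypothesis $h$ such that*

$$\Pr_{x\sim D}[h(x)\ne f(x)]\le\epsilon$$

*with probability at least $1-\delta$ over $\theta$ and its own random choices. Its running time and the time to evaluate $h$ are $\mathrm{poly}(n)(s/(\epsilon\delta))^{O(\log(1/\gamma))}$. Its tolerance is at least $(\epsilon\delta/s)^{O(\log(1/\gamma))}$.*

*In particular, for every constant $0<\gamma\le1/8$, DNF is learnable with respect to $U$ in polynomial time by statistical queries to one product distribution $U_\mu$, where $\mu$ is uniform in $[-\gamma,\gamma]^n$.*

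**Proof:** Define $\eta$ by (8), with $\delta/2$ in place of $\delta$. Run `Fit` with accuracy $\eta$ and confidence parameter $\delta/2$. Apply `Transfer` to its output with parameters $s$, $\epsilon$ and $\delta/2$. By Theorems 7 and 10 the probability of failure is at most $\delta$. The complexity bounds hold because $A$, $B$ and $1/\eta$ are polynomial in $s/(\epsilon\delta)$. □

**Remark 12** *Theorem 11 implies that DNF is learnable in SQ–$\mathcal D_\rho$ for every constant $0<\rho<1/2$. Take $\gamma=\min\{1/8,1-2\rho\}$ and draw $\mu$. The distribution $U_\mu$ is the average of $U_{(1-2\rho)y}\in\mathcal D_\rho$ over independent signs $y_i$ with means $\mu_i/(1-2\rho)$. A query to $U_\mu$ can therefore be answered, with high probability, by averaging polynomially many queries in SQ–$\mathcal D_\rho$. In that model logarithmic dependence on $1/\delta$ is recovered by repeating the algorithm with constant confidence and testing the hypotheses on $U$.*

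## 4. Learning from Noisy Examples with Unknown Biases

For the uniform distribution the learner does not even have to be told the biases. We prove this in the presence of both classification noise and product attribute noise. A *noisy example* $(\tilde x,\tilde f)$ is obtained from $(x,f(x))$ by flipping the label with probability $p_0$ and attribute $i$ with probability $p_i$, all independently. We assume that these rates are known and are bounded by a constant smaller than $1/2$.

**Theorem 13** *Let $0<\gamma\le1/8$ be a constant and let $f$ have at most $s$ terms. Let $\mu$ be uniform in $[-\gamma,\gamma]^n$ and hidden from the learner. From independent noisy examples with $x\sim U_\mu$ one can find, in time $\mathrm{poly}(n,s,1/\epsilon,1/\delta)$, a hypothesis $h$ with $\mathrm{err}_U(h)\le\epsilon$. The probability of success, over $\mu$, the examples and the learner's choices, is at least $1-\delta$.*

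**Proof:** Consider the algorithm of Theorem 11 for $D=U$, with confidence parameter $\delta/5$, and let $\tau$ be its tolerance. The learner draws the irrelevant parameters $\theta_{i,1}$ itself. When the algorithm is given a bias vector $\mu'$, its non-zero queries have the form

$$\frac{f(x)}\Lambda\prod_{i\in V}\frac{x_i-\mu'_i}{1-\mu_i'^2},\qquad|V|\le d=O\big(\log(s/(\epsilon\delta))\big).$$

Substitute $\tilde x_i/(1-2p_i)$ for $x_i$ and $(\tilde f-p_0)/(1-2p_0)$ for $f(x)$. The result has the same expectation and is bounded by $2^{O(d)}$. By Hoeffding's inequality, polynomially many fresh examples estimate the expectations of all the queries under $U_\mu$ within $\tau/2$, except with probability $\delta/5$.

It remains to choose $\mu'$. It must be close to $\mu$, and it must be almost uniformly distributed. Put $a=\min\{\tau/(2n),\gamma\delta/(5n)\}$. Using separate examples, compute $\tilde\mu$ such that $\|\tilde\mu-\mu\|_\infty\le a\delta/(5n)$, except with probability $\delta/5$. Draw $e$ uniformly from $[-a,a]^n$. Let $\mu'$ be $\tilde\mu+e$ with each coordinate reduced modulo $2\gamma$ into $[-\gamma,\gamma)$. Run the algorithm on $\mu'$, answering its queries by the estimates above.

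When $\tilde\mu$ is accurate, the uniform distributions on $\tilde\mu+[-a,a]^n$ and $\mu+[-a,a]^n$ are within $\delta/5$ in total variation. We can therefore couple $e$ with a vector $e^*$, uniform in $[-a,a]^n$ and independent of $(\mu,\tilde\mu)$, so that $\tilde\mu+e=\mu+e^*$ except with total probability $2\delta/5$.

Let $\mu^*$ be $\mu+e^*$ reduced modulo $2\gamma$. It is exactly uniform in $[-\gamma,\gamma)^n$. Except with probability $na/\gamma\le\delta/5$, no coordinate is changed by the reduction, and so $\|\mu^*-\mu\|_\infty\le a$. In that case the expectations of any query under $U_\mu$ and $U_{\mu^*}$ differ by at most $na\le\tau/2$.

Consider a run on $\mu^*$ in which the oracle returns the empirical estimate when it is a legal answer of $\mathrm{STAT}(f,U_{\mu^*})$, and the exact value otherwise. By Theorem 11 this run fails with probability at most $\delta/5$. It coincides with the actual run except with probability $4\delta/5$. □

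## 5. Limitations of Biased Statistical Queries

We show that the dependence on $\gamma$ in Theorem 11 is optimal for statistical queries. We also show that the interval of biases cannot in general be replaced by the three values of $\mathcal D_\rho$. Both proofs use the correlation method of [BFJ+94; BF02]. In this section targets and hypotheses take values in $\{-1,1\}$. To *learn* means to reach error at most $1/4$ with respect to $U$ with probability at least $1/2$.

### 5.1 Correlations with a Random Target

A query about a target $F$ can be written as $\phi'(x)+\phi(x)F(x)$ with $|\phi|\le1$. Fix the random choices of a learner that asks at most $q$ queries of tolerance at least $\tau$. Answer each query with the expectation of $\phi'$ alone. If the learner exceeds its resource bounds, stop it and take an arbitrary hypothesis.

This run determines pairs $(\phi_j,D^j)$ and a hypothesis $H$ that do not depend on $F$. Use the oracle that gives these answers whenever they are legal. The learner can then succeed on $F$ only if

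$$|\mathbf E_{D^j}[\phi_jF]|>\tau\ \text{ for some }j\le q,\qquad\text{or}\qquad\mathbf E_U[HF]\ge1/2. \tag{12}$$

Hence, for any distribution over the targets to be learned, some such run satisfies (12) with probability at least $1/2$ over $F$.

**Lemma 14** *Take $k$ disjoint blocks of attributes, and let $\mathcal G_j$ be a finite list of $\{-1,1\}$-valued functions of block $j$. Let $F=\prod_jF_j$, where the $F_j$ are independent and uniform in $\mathcal G_j$. Let $D'$ be a product distribution, and let $N_j$ be the largest eigenvalue of the Gram matrix of $\mathcal G_j$ with respect to $D'$. Then $N_j\le|\mathcal G_j|$, and for every $\phi:X\to[-1,1]$,*

$$\mathbf E_F\big[\mathbf E_{D'}[\phi F]^2\big]\le\prod_{j=1}^k\frac{N_j}{|\mathcal G_j|}.$$

**Proof:** The $j$-th Gram matrix is positive semidefinite with trace $|\mathcal G_j|$, which gives the first claim. The Gram matrix of all the products $F$ is the tensor product of these $k$ matrices, so its largest eigenvalue is $\prod_jN_j$. Thus $\sum_F\mathbf E_{D'}[\phi F]^2\le\mathbf E_{D'}[\phi^2]\prod_jN_j$. Divide by the number of products. □

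### 5.2 Applications

The first application concerns the magnitude of the biases.

**Theorem 15** *Let $0<\gamma\le1/8$ and $n\ge k\lceil\gamma^{-2}\rceil$. Suppose that an algorithm learns parities of $k$ attributes using $q$ queries of tolerance at least $\tau$, each with respect to some $U_\mu$ of its choice with $\|\mu\|_\infty\le\gamma$. Then $q/\tau^2+4\ge\gamma^{-k}/2$.*

**Proof:** Take blocks of $\ell=\lceil\gamma^{-2}\rceil$ attributes, and let $\mathcal G_j$ consist of the single attributes of block $j$. With respect to $U_\mu$ its Gram matrix is $\mathrm{diag}(1-\mu_i^2)+\mu\mu^{\mathsf T}$, restricted to the block. Therefore

$$N_j/\ell\le1/\ell+\gamma^2\le2\gamma^2\le\gamma.$$

By Lemma 14 and Markov's inequality, (12) has probability at most $(q/\tau^2+4)\gamma^k$. □

A parity of $k$ attributes has a DNF expression with $s=2^{k-1}$ terms, and $\gamma^{-k}\ge s^{\log_2(1/\gamma)}$. Thus the exponent in Theorem 11 is optimal up to a constant factor for the cost $q/\tau^2$. Access to all product distributions with biases at most $\gamma$ improves it by no more than a constant factor.

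The second application concerns the number of distributions needed in the original model.

**Theorem 16** *Let $\rho=1-1/\sqrt2$. Every SQ–$\mathcal D_\rho$ algorithm that learns DNF expressions with at most $n$ terms, using polynomially many queries of inverse-polynomial tolerance, must use $n^{\Omega(1)}$ different distributions.*

**Proof:** Let $n$ be large, $k=\lfloor\frac13\log_2n\rfloor$ and $\ell=\lfloor n/(3k)\rfloor$. Let each of $k$ blocks consist of $\ell$ disjoint triples of attributes. For each triple, put into $\mathcal G_j$ the 12 functions

$$x_u\cdot\big(2\cdot\mathbf 1[x_v=\sigma,\ x_{v'}=\sigma']-1\big),$$

where $u$ is one member of the triple, $v<v'$ are the other two, and $\sigma,\sigma'\in\{-1,1\}$. The product $F$ depends on $3k$ attributes, so it has a DNF expression with at most $8^k\le n$ terms.

Fix $D'\in\mathcal D_\rho$, and call a function *balanced* if its mean under $D'$ is zero. At least three functions of every triple are balanced. If the triple has an unbiased attribute, take it as $u$, with any signs. Otherwise take any $u$ and let $\sigma,\sigma'$ be the likelier values of the other two attributes. They occur together with probability $(1-\rho)^2=1/2$.

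Let $W$ be the set of $j$ for which $F_j$ is balanced. Each $j$ belongs to $W$ independently with probability at least $1/4$. By the Chernoff bound, $\Pr[|W|<k/8]\le e^{-k/32}$.

Condition on $W$. The $F_j$ remain independent, and each is uniform among the balanced or among the unbalanced members of $\mathcal G_j$. Balanced functions of different triples are orthogonal. For $j\in W$ the Gram matrix therefore has largest eigenvalue at most 12, while the list has at least $3\ell$ members. If $|W|\ge k/8$, the bound of Lemma 14 is at most $(4/\ell)^{k/8}$. For $D'=U$ we always have $|W|=k$.

If the algorithm uses at most $K$ distributions, a union bound on (12) now gives

$$\frac12\le Ke^{-k/32}+(q/\tau^2+4)(4/\ell)^{k/8}.$$

The last factor is $n^{-\Omega(\log n)}$. Hence $K\ge e^{k/32}/4=n^{\Omega(1)}$ for large $n$. □

## 6. Conclusions and Open Problems

One randomly biased product distribution suffices for learning DNF with respect to the uniform distribution. More generally, when the perturbation is centered and the base distribution is given and $c$-bounded, only the training data need to be perturbed. Any sufficiently accurate hypothesis can then be corrected to one that is accurate on the base distribution.

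Several questions remain. `Transfer` uses the conditional probabilities of $D$, and we do not know whether unlabelled examples from $D$ could replace them in general. It also relies on most positive points having short certificates. We do not know whether one distribution suffices for majorities of polynomially many parities of logarithmic degree. Finally, we have not optimized the accuracy $\eta$ that Theorem 10 requires of the initial hypothesis, and it would be interesting to determine its best possible value.
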